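\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ub}{\overline{u}}
\newcommand{\zb}{\overline{z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wt}{\mathfrak{m}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\dist}{dist}

\title{Sharp cost estimates for elliptic optimal control problems with
variable energy regularization on bisection meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langer, L\"oscher, Steinbach and Yang discretize the distributed control of the
Poisson equation by linear finite elements, with an energy regularization whose
parameter is the square of the local mesh size. We ask what the control that
produces the computed state costs in $H^{-1}(\Omega)$. For a constant parameter
it costs at most a fixed multiple of the control that reaches the target
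exactly. For the variable parameter, on bisection meshes of the unit square or
cube, we show that this multiple has to be replaced by $h_{\max}/h_{\min}$. On a
suitable nested sequence of meshes this order of growth is attained for every
nonzero target in $H^1_0(\Omega)$. In three dimensions the states then converge
in $L^2(\Omega)$, but blow up in every $H^s(\Omega)$, $0<s\le1$, and every
$L^r(\Omega)$, $r>2$. The adaptive algorithm, with maximum marking and one
bisection per marked element, has no stability constant either: for every
marking parameter, every initial mesh and every $K$, some smooth target of cost
one leads to a control of cost at least $K$. In contrast, a local weighted energy
norm with a sufficiently small scaling factor is stable on all these meshes.
\end{abstract}

\noindent
\textbf{MSC:} 49J20, 49M25, 35J05, 65N12, 65N30, 65N50

\section{Introduction}

The regularization term of a tracking problem keeps the cost of the control
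bounded. When the regularization parameter is tied to a locally refined mesh, it
is natural to ask whether this is still so.

Let $\Omega=(0,1)^n$, $n=2,3$. The model problem is to minimize
\begin{equation}\label{model}
 \frac12\,\|u_\varrho-\ub\|_{L^2(\Omega)}^2
 +\frac12\,\varrho\,\|z_\varrho\|_{H^{-1}(\Omega)}^2
 \quad\text{subject to}\quad
 -\Delta u_\varrho=z_\varrho,\quad u_\varrho\in H^1_0(\Omega).
\end{equation}
We call $\|z_\varrho\|_{H^{-1}(\Omega)}=\|\nabla u_\varrho\|_{L^2(\Omega)}$ the
cost of the control. A target $\ub\in H^1_0(\Omega)$ is reached exactly by
$\zb=-\Delta\ub$. For constant $\varrho>0$, comparison with $\zb$ gives
\begin{equation}\label{constant}
 \|z_\varrho\|_{H^{-1}(\Omega)}\le\|\zb\|_{H^{-1}(\Omega)},
\end{equation}
see also \cite[Corollary 1]{LLSY25}. The regularization error of \eqref{model}
is analyzed in \cite{NS}, and the choice $\varrho=h^2$ on quasi-uniform meshes
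in \cite{LSY}.

For adaptive meshes, Langer, L\"oscher, Steinbach and Yang \cite{LLSY} replace
$\varrho\|z\|_{H^{-1}(\Omega)}^2$ by $\langle A_{1/\varrho}^{-1}z,z\rangle$,
where $A_{1/\varrho}=-\operatorname{div}(\varrho^{-1}\nabla\,\cdot\,)$ and
$\varrho(x)=h(x)^2$ is the square of the local mesh size. For the finite element
state $u_h$ they prove
\begin{equation}\label{known}
 \|u_h-\ub\|_{L^2(\Omega)}\le c\,\|h\nabla\ub\|_{L^2(\Omega)}.
\end{equation}
They refine where $u_h-\ub$ is large, and they suggest stopping when the control
becomes too expensive. Their later paper \cite[Section 3.2]{LLSY25} uses the
local term $\int_\Omega\varrho|\nabla u|^2dx$ instead, and Power and Pryer
\cite{PP} adapt the mesh and a local regularization parameter by a posteriori
estimators. To our knowledge, it has not been asked whether \eqref{constant}
survives, up to a constant, in the method of \cite{LLSY}.

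As in \cite[Section 2.3]{LLSY25}, the control associated with $u_h$ is
$z_h=-\Delta u_h$. It is the cheapest control whose finite element state is
$u_h$, so our lower bounds hold for all such controls. We do not study the
piecewise constant approximation of $z_h$ on a coarser mesh that is computed in
\cite{LLSY} by postprocessing. For meshes obtained by bisection from the Kuhn
triangulation of $\Omega$, we obtain the following answer.
\begin{itemize}
\item An inverse inequality and \eqref{known} give
$\|z_h\|_{H^{-1}(\Omega)}\le c\,(h_{\max}/h_{\min})\|\zb\|_{H^{-1}(\Omega)}$.
This crude bound is sharp. There is one sequence of meshes, with
$h_{\max}\to0$ and $h_{\max}/h_{\min}\to\infty$, on which its order is attained
for every nonzero $\ub\in H^1_0(\Omega)$, however smooth (Theorem~\ref{thm:sharp}).
\item On a suitable nested sequence, the states of all these targets blow up in
$H^s(\Omega)$ for $\frac12<s\le1$ if $n=2$. If $n=3$, they blow up in
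$H^s(\Omega)$ for $0<s\le1$ and in $L^r(\Omega)$ for $r>2$
(Theorem~\ref{thm:states}).
\item The adaptive algorithm of \cite{LLSY}, with each marked element bisected
once, can amplify the cost by any prescribed factor. This holds for every
marking parameter and every initial mesh, with a smooth target that depends on
these and on the factor (Theorem~\ref{thm:adaptive}).
\end{itemize}

The closest earlier results concern the $L^2$ projection, which is the case
$\varrho=0$. It can be unstable in $H^1$ on very strongly graded meshes
\cite{BY}, but it is stable on bisection meshes \cite{DST21,DST}. The growth
found here is therefore caused by the regularization itself. The reason is that
small elements are good conductors for $A_{1/\varrho}$. Thin refined fibres
collect a fixed fraction of the flux of the adjoint state, and a change of the
mesh size along a fibre turns this flux into an oscillation of the state. The
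first effect is known from the homogenization of fibre reinforced media
\cite{BB}. We detect the second by oscillating test functions in the spirit of
Tartar \cite{Ta}. To steer the adaptive algorithm we use data orthogonal to the
finite element spaces, a device familiar from the examples on data oscillation in
\cite{MNS}.

Section~\ref{sec:upper} describes the discretization and derives the upper
bound. Section~\ref{sec:lower} shows that it is sharp, and
Section~\ref{sec:adaptive} treats the adaptive algorithm.
Section~\ref{sec:stable} gives two regularizations that are stable on the same
meshes, and Section~\ref{sec:conclusion} lists what remains open.

\section{Finite element discretization and upper cost estimate}\label{sec:upper}

We write $x=(x_1,x')$. The inner product and the norm of $L^2(\Omega)$ are
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_G$ is the norm of
$L^2(G)$.

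Let $\mathbb T$ be the family of all conforming meshes that the bisection rule of
Maubach and Traxler generates from the Kuhn triangulation of $\Omega$ into $n!$
simplices. For $n=2$ this rule is newest vertex bisection. A \emph{simplex} is
any member of the bisection tree, and an \emph{element} is a member of the mesh
at hand. A simplex $\tau$ of generation $\gen\tau$ has volume
$2^{-\gen\tau}/n!$. A number is called dyadic if it is an integer power of two.
For dyadic $\delta\le1$, a $\delta$-cube is a cube of the uniform grid of width
$\delta$. We use two standard facts.
\begin{itemize}
\item[(F1)] The family $\mathbb T$ is uniformly shape regular, is invariant
under permutations of the coordinates, and contains all uniform refinements.
For $\delta=2^{-j}$, each $\delta$-cube consists of $n!$ simplices of generation
$nj$, called $\delta$-simplices. Their common refinement edge is a main diagonal
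of the cube. If they all are elements, they can thus be bisected without any
further refinement. See \cite[Section 2.1]{DST}.
\item[(F2)] Given $\T\in\mathbb T$ and a finite set $\mathcal M$ of simplices,
there is a coarsest refinement of $\T$ in $\mathbb T$ in which all members of
$\mathcal M$ have been bisected. For each of its elements $\sigma\notin\T$ there
is a $\tau\in\mathcal M$ with
\[
 \gen\sigma\le\gen\tau+1,\qquad \dist(\sigma,\tau)\le c\,|\sigma|^{1/n}.
\]
We then say that $\tau$ causes $\sigma$. This is \cite[Theorems 5.1 and 5.2]{St},
applied to the members of $\mathcal M$ and their ancestors.
\end{itemize}

For $\T\in\mathbb T$, let $V_h\subset H^1_0(\Omega)$ be the space of continuous
piecewise linear functions, and let $I_h$ be the nodal interpolation operator. On
each element $\tau$ we set
\[
 h=h_\tau=|\tau|^{1/n},\qquad \varrho=\gamma\,h_\tau^2,\qquad a=1/\varrho .
\]
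The factor $\gamma>0$ is fixed, and $\gamma=1$ is the choice of \cite{LLSY}.
Unless stated otherwise, $c,c_1,c_2,\dots$ are positive constants that depend
only on $n$ and $\gamma$. The discrete optimality system of \cite{LLSY}, with the
sign of the adjoint state reversed, determines $(u_h,p_h)\in V_h\times V_h$
uniquely by
\begin{align}
 \langle a\nabla p_h,\nabla q_h\rangle&=\langle\nabla u_h,\nabla q_h\rangle
 &&\text{for all }q_h\in V_h,\label{primal}\\
 \langle\nabla p_h,\nabla v_h\rangle&=\langle\ub-u_h,v_h\rangle
 &&\text{for all }v_h\in V_h.\label{adjoint}
\end{align}
We put
\[
 z_h=-\Delta u_h,\qquad e=\ub-u_h,\qquad
 E^2=\|e\|^2+\|a^{1/2}\nabla p_h\|^2 .
\]
The first lemma includes a short derivation of \eqref{known}, since we also need
the bound for $p_h$.

\begin{lemma}\label{lem:basic}
For $\ub\in L^2(\Omega)$ and all $v_h\in V_h$ we have
\begin{equation}\label{identity}
 E^2=\langle e,\ub-v_h\rangle+\langle\nabla p_h,\nabla v_h\rangle,
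 \qquad E\le\|\ub\|,\qquad \|u_h\|\le\|\ub\|.
\end{equation}
For $\ub\in H^1_0(\Omega)$ we have
\begin{equation}\label{upper}
 E+\|h\nabla u_h\|\le c\,\|h\nabla\ub\|,\qquad
 \|z_h\|_{H^{-1}(\Omega)}\le c\,\frac{h_{\max}}{h_{\min}}\,\|\zb\|_{H^{-1}(\Omega)}.
\end{equation}
\end{lemma}

\begin{proof}
Testing \eqref{primal} with $p_h$ and \eqref{adjoint} with $u_h$ gives
$\|a^{1/2}\nabla p_h\|^2=\langle e,u_h\rangle$. Hence $\|u_h\|\le\|\ub\|$ and
$E^2=\langle e,\ub\rangle$, and the identity follows from \eqref{adjoint}. It
implies $E^2\le\|\ub-v_h\|^2+\gamma\|h\nabla v_h\|^2$. The choice $v_h=0$ completes
\eqref{identity}. The Scott--Zhang interpolant \cite{SZ} satisfies
$\|\ub-v_h\|+\|h\nabla v_h\|\le c\|h\nabla\ub\|$, which bounds $E$. The inverse
inequality $\|h\nabla(u_h-v_h)\|\le c\|u_h-v_h\|$ then gives \eqref{upper}.
\end{proof}

\section{Lower cost estimates on graded meshes}\label{sec:lower}

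A $\delta$-cube in the slab $i\delta\le x_1\le(i+1)\delta$ is called even or odd
according to the parity of $i$. Let $G$ be the interior of a union of closed
$\delta$-cubes. We call a mesh \emph{$\delta$-striped on $G$} if its elements in
$G$ are the $\delta$-simplices of the even cubes and the children of the
$\delta$-simplices of the odd cubes. Let $\xi_\delta(x_1)$ be the continuous
$2\delta$-periodic function with mean zero and with slope $1$ on odd and $-1$ on
even cubes. Then $|\xi_\delta|\le\delta/2$, and $\xi_\delta$ has a primitive
$\Xi_\delta$ with $|\Xi_\delta|\le\delta^2$. On a striped set,
\begin{equation}\label{stripe}
 \delta^2a=\alpha+\beta\,\xi_\delta',
\end{equation}
where $\alpha,\beta>0$ are given by $\gamma(\alpha+\beta)=(2\,n!)^{2/n}$ and
$\gamma(\alpha-\beta)=(n!)^{2/n}$. The next lemma says that a slope of $p_h$ across
the stripes forces a gradient of $u_h$ that is $\delta^{-2}$ times as large.

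\begin{lemma}\label{lem:stripe}
Let the mesh be $\delta$-striped on $G$, and let $\ub\in H^1_0(\Omega)$. Let
$\phi:\mathbb R^n\to\mathbb R$ have Lipschitz constant $\Lambda$ and vanish outside
$G$. Then
\[
 |\langle\phi,\partial_1p_h\rangle|\le c\,\delta^2\Big[
 \big(\|\phi\|+\delta\Lambda|G|^{1/2}\big)
 \big(\|\nabla u_h\|_G+\|\nabla\ub\|_G\big)+\Lambda|G|^{1/2}E\Big].
\]
\end{lemma}

\begin{proof}
We drop the index of $\xi_\delta$ and $\Xi_\delta$. The function
$w_h=I_h(\xi\phi)\in V_h$ vanishes outside $G$. On an element in $G$ the function
$\xi$ is affine. For a fixed point $x$ of this element, the nodal values of
$w_h-\phi(x)\xi$ on it are bounded by $c\delta^2\Lambda$. Hence, with the first
unit vector $\mathbf e_1$,
\begin{equation}\label{interp}
 |w_h-\xi\phi|+\delta\,|\nabla w_h-\phi\,\xi'\mathbf e_1|\le c\,\delta^2\Lambda
 \quad\text{in }G .
\end{equation}
We test \eqref{primal} with $\delta^2w_h$ and \eqref{adjoint} with $\alpha w_h$, and
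subtract. By \eqref{stripe},
\[
 \beta\,\langle\xi'\nabla p_h,\nabla w_h\rangle
 =\delta^2\langle\nabla u_h,\nabla w_h\rangle-\alpha\,\langle e,w_h\rangle .
\]
Since $(\xi')^2=1$ and $\|\nabla p_h\|_G\le c\delta E$, the left-hand side differs
from $\beta\langle\phi,\partial_1p_h\rangle$ by at most
$c\delta^2\Lambda|G|^{1/2}E$. For the first term on the right we use
$\|\nabla w_h\|\le\|\phi\|+c\delta\Lambda|G|^{1/2}$. For the second, integration by
parts gives
\[
 \langle e,w_h\rangle=\langle e,w_h-\xi\phi\rangle
 -\langle e,\Xi\,\partial_1\phi\rangle-\langle\partial_1e,\Xi\phi\rangle .
\]
By \eqref{interp}, this is bounded by
$c\delta^2\Lambda|G|^{1/2}E+\delta^2\|\phi\|\,\|\nabla e\|_G$.
\end{proof}

The striped sets will be bundles of fibres. For dyadic $\lambda<D$ we define
their cross section and its volume fraction by
\begin{equation}\label{fibres}
 \omega=D\mathbb Z^{n-1}+(0,\lambda)^{n-1},\qquad f=(\lambda/D)^{n-1}.
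\end{equation}
Let $\nu(x')$ be the multiple of $\dist(x',\mathbb R^{n-1}\setminus\omega)$ that has
mean value one. Then $0\le\nu\le c/f$, and the Lipschitz constant of $\nu$ is at
most $c/(f\lambda)$. For $D\le1$ and $v\in H^1(\Omega)$ we have
\begin{equation}\label{sampling}
 |\langle\nu-1,v\rangle|\le c\,D\,\ell\,\|\nabla v\|,\qquad
 \ell=\begin{cases}1,&n=2,\\ 1+\log(D/\lambda),&n=3.\end{cases}
\end{equation}
To see this, fix $x_1$ and a period cell, say $Y=(0,D)^{n-1}$, and let
$Y_i=(0,2^i\lambda)^{n-1}\subset Y$. By Poincar\'e's inequality, the means of $v$
over $Y_i$ and $Y_{i+1}$ differ by at most
$c(2^i\lambda)^{(3-n)/2}\|\nabla v(x_1,\cdot)\|_Y$. The same bound with $i=0$ holds
for the difference between the $\nu$-weighted mean and the mean over $Y_0$.
Summing over $i$ and over the cells, and integrating in $x_1$, we obtain
\eqref{sampling}.

We can now show that \eqref{upper} is sharp. The state and the control on a mesh
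$\T_k$ are denoted by $u_k$ and $z_k$.

\begin{theorem}\label{thm:sharp}
Let $\delta_k\le H_k\le1$ be dyadic numbers with $R_k=H_k/\delta_k\to\infty$ and
\[
 H_kR_k\to0\quad\text{if }n=2,\qquad H_k\log^2R_k\to0\quad\text{if }n=3 .
\]
For all large $k$ there are meshes $\T_k\in\mathbb T$ with
$\delta_k/3\le h_{\min}\le h_{\max}\le H_k$ such that, for every
$\ub\in H^1_0(\Omega)\setminus\{0\}$,
\[
 \liminf_{k\to\infty}\frac{\|z_k\|_{H^{-1}(\Omega)}}{R_k}>0,\qquad
 \limsup_{k\to\infty}\frac{\|z_k\|_{H^{-1}(\Omega)}}{R_k}
 \ge c\,\|\zb\|_{H^{-1}(\Omega)} .
\]
Both inequalities remain true with $\|\nabla u_k\|_{G_k}$ in place of
$\|z_k\|_{H^{-1}(\Omega)}$, where $G_k$ is a set of measure at most $R_k^{-2}$ on
which $\T_k$ is $\delta_k$-striped.
\end{theorem}

\begin{proof}
We omit the index $k$. Let $\varepsilon\le1$ be a dyadic number, to be fixed in
Step~2. Until then, all constants are independent of $\varepsilon$.

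\emph{Step 1: The meshes.}
Let $m$ be a dyadic number within a factor two of $(HR)^{-1/2}$ if $n=2$, and of
$(\log R)^{1/2}$ if $n=3$. In \eqref{fibres} we take $\lambda=m\delta$ and
$f=\varepsilon^2R^{-2}$. This means $D=mHR/\varepsilon^2$ for $n=2$ and
$D=mH/\varepsilon$ for $n=3$. The assumptions give $m\to\infty$ and $D\ell\to0$.
Let $G=\{x\in\Omega:x'\in\omega\}$, so that $|G|=f$.

We apply (F2) to the uniform mesh of $H$-simplices and to the parents of all
$\delta$-simplices in $G$. These $\delta$-simplices then are elements. Bisecting
those in odd cubes, we obtain by (F1) a mesh that is $\delta$-striped on $G$ and
satisfies $\delta/3\le h\le H$.

Let $a_0=\gamma^{-1}(n!)^{2/n}H^{-2}$ be the value of $a$ on an $H$-simplex. On every
smaller element $\sigma$, (F2) gives $\delta+\dist(x',\omega)\le ch_\sigma\le cH$.
Hence $0\le a-a_0\le cH^{-2}W$, where
\[
 W(x')=\frac{H^2}{(\delta+\dist(x',\omega))^2}\quad\text{if }\dist(x',\omega)\le cH,
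 \qquad W(x')=0\quad\text{otherwise}.
\]
The function $W$ is $D$-periodic. For $n=2$ its mean value is at most
$cH^2(m+1)/(D\delta)$, and for $n=3$ it is at most
\[
 c\,\frac{H^2}{D^2}\Big(m^2+\int_0^{cH}\frac{\lambda+t}{(\delta+t)^2}\,dt\Big)
 \le c\,\frac{H^2}{D^2}\,(m^2+\log R).
\]
In both cases the mean value is at most $c\varepsilon^2$.

\emph{Step 2: The limit of the adjoint state.}
By Lemma~\ref{lem:basic}, $E+\|h\nabla u_h\|\le cH\|\nabla\ub\|$. Thus $P=a_0p_h$
satisfies $\|\nabla P\|^2\le a_0E^2\le c\|\nabla\ub\|^2$. Consider any subsequence
along which $P\rightharpoonup P_*$ in $H^1_0(\Omega)$. For
$\psi\in C_0^\infty(\Omega)$ and $q_h=I_h\psi$, equation \eqref{primal} reads
\[
 \langle\nabla P,\nabla q_h\rangle
 =-\langle u_h,\Delta\psi\rangle+\langle\nabla u_h,\nabla(q_h-\psi)\rangle
 -\langle(a-a_0)\nabla p_h,\nabla q_h\rangle .
\]
We have $|\nabla(q_h-\psi)|\le c_\psi h$ pointwise, with $c_\psi$ depending on $\psi$.
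So the left-hand side tends to $\langle\nabla P_*,\nabla\psi\rangle$, and the first
two terms on the right tend to $\langle\nabla\ub,\nabla\psi\rangle$ and to zero. The
modulus of the last term is at most $cEH^{-1}\|W^{1/2}\nabla q_h\|$. Since the
period of $W$ tends to zero, its upper limit is at most
$c_1\varepsilon\|\nabla\ub\|\,\|\nabla\psi\|$. We now fix $\varepsilon$ with
$c_1\varepsilon\le1/4$ and conclude that
\begin{equation}\label{limit}
 \|\nabla(P_*-\ub)\|\le\tfrac14\,\|\nabla\ub\| .
\end{equation}

\emph{Step 3: The state on the fibres.}
We apply Lemma~\ref{lem:stripe} with $\phi=\nu\psi$. Here
$\|\phi\|^2\le cf^{-1}\langle\nu,\psi^2\rangle=cf^{-1}(\|\psi\|^2+o(1))$ and
$\Lambda\le c_\psi/(f\lambda)$, so that
\[
 \delta\Lambda|G|^{1/2}\le\frac{c_\psi}{m}\,f^{-1/2},\qquad
 \Lambda|G|^{1/2}E\le\frac{c_\psi}{m}\,f^{-1/2}R\,\|\nabla\ub\| .
\]
Since $a_0\delta^2f^{-1/2}=c/R$ and $m,R\to\infty$, we obtain
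\[
 |\langle\nu\psi,\partial_1P\rangle|
 \le c\,\big(\|\psi\|+o(1)\big)\,R^{-1}\|\nabla u_h\|_G+o(1).
\]
As $\nu$ does not depend on $x_1$, the left-hand side equals
$|\langle\nu,P\partial_1\psi\rangle|$. By \eqref{sampling} it tends to
$|\langle\psi,\partial_1P_*\rangle|$. Since $\psi$ is arbitrary,
\begin{equation}\label{direction}
 \liminf R^{-1}\|\nabla u_h\|_G\ge c\,\|\partial_1P_*\|
\end{equation}
along the subsequence. By \eqref{limit}, $P_*$ is a nonzero function in
$H^1_0(\Omega)$, and so $\partial_1P_*\ne0$. If
$\|\partial_1\ub\|\ge\frac12\|\nabla\ub\|$, then even
$\|\partial_1P_*\|\ge\frac14\|\nabla\ub\|$.

Finally, we permute the coordinates so that the direction of the fibres runs
cyclically through $x_1,\dots,x_n$ as $k$ increases. Every subsequence has a
further subsequence with a fixed direction along which $P$ converges weakly.
Hence \eqref{direction} gives the first assertion. The second follows because
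$\|\partial_i\ub\|\ge\frac12\|\nabla\ub\|$ for at least one $i$.
\end{proof}

On these meshes the state oscillates on the smallest elements, and the $L^2$
norm of this oscillation is of order $h_{\max}$. This also affects norms much
weaker than that of $H^1(\Omega)$.

\begin{theorem}\label{thm:states}
There is a nested sequence of meshes in $\mathbb T$ with $h_{\max}\to0$ such that,
for every $\ub\in H^1_0(\Omega)\setminus\{0\}$, the states $u_k$ converge to $\ub$ in
$L^2(\Omega)$, while
\begin{align*}
 n=2:&\quad \|u_k\|_{H^s(\Omega)}\to\infty\ \text{ for }\tfrac12<s\le1,\\
 n=3:&\quad \|u_k\|_{H^s(\Omega)}\to\infty\ \text{ for }0<s\le1,\qquad
 \|u_k\|_{L^r(\Omega)}\to\infty\ \text{ for }2<r\le\infty .
\end{align*}
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:sharp} we take $H=2^{-2^j}$, $R=2^{-j}/H$ if $n=2$, and
$H=8^{-j}$, $R=2^{2^j}$ if $n=3$. We let $j=j_k$ grow so fast that
$H_{k+1}\le\delta_k/2$, which makes the meshes nested. Convergence in $L^2(\Omega)$
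follows from \eqref{upper}.

For large $k$ we have $\|\nabla u_k\|_G\ge c_{\ub}R$ with some $c_{\ub}>0$. For
affine $v$ and $0<s\le1$, scaling gives
$\|\nabla v\|_\tau\le c_sh_\tau^{s-1}|v|_{H^s(\tau)}$, with the Slobodeckij seminorm
if $s<1$. Summing the squares over the elements in $G$, we see that
$|u_k|_{H^s(\Omega)}$ is bounded below by a positive multiple of
$\delta^{1-s}R=H^{1-s}R^s$. H\"older's inequality and an inverse inequality give
\[
 \|u_k\|_{L^r(\Omega)}\ge|G|^{1/r-1/2}\|u_k\|_G
 \ge c\,R^{1-2/r}\,\delta\,\|\nabla u_k\|_G\ge c\,c_{\ub}\,HR^{1-2/r}.
\]
These lower bounds tend to infinity in the stated ranges.
\end{proof}

\section{Lower cost estimates for the adaptive algorithm}\label{sec:adaptive}

So far we have prescribed the meshes. We now let the algorithm of \cite{LLSY}
choose them. Let $\T_0\in\mathbb T$ and $\theta\in(0,1)$ be given. On $\T_k$ we
compute $u_k$ and mark all elements with
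\begin{equation}\label{marking}
 \eta_\tau:=\|u_k-\ub\|_\tau>\theta\max_{\sigma\in\T_k}\eta_\sigma .
\end{equation}
The mesh $\T_{k+1}$ is the coarsest conforming refinement of $\T_k$ in which the
marked elements have been bisected.

An oscillation of the state is seen by \eqref{marking}, and the algorithm reacts
to it. The oscillation must therefore appear in a single step. We use a target
with a part that oscillates in a box $B$. As long as the mesh in $B$ is uniform,
this part has only a local effect. When the mesh becomes striped, it makes the
adjoint state grow along $B$. The adjoint state must then return to zero along
short fibres, and there Lemma~\ref{lem:stripe} applies.

\subsection{An amplifying configuration}

Let $R\ge2$ and $\varepsilon\le1$ be dyadic, where $\varepsilon$ is a new constant
that will be fixed in Lemma~\ref{lem:amplify}. Let $H$ tend to zero through powers
of four. The symbol $o(1)$ refers to this limit, with
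$R,\varepsilon,\theta,\T_0$ fixed, and $H$ is always assumed to be sufficiently
small. We set
\[
 \delta=H/R,\qquad \lambda=H^{1/2},\qquad d=R^{-2},\qquad f=\varepsilon^2R^{-4},
\]
which determines $D$, $\omega$ and $\nu$ by \eqref{fibres}. With
$\Sigma=(\frac12,\frac34)^{n-1}$, let
\begin{align*}
 B&=(d,1)\times\Sigma, & G&=(0,d)\times(\Sigma\cap\omega),\\
 B_0&=(d+\lambda,1)\times\Sigma, & G_0&=(0,d-\lambda)\times(\Sigma\cap\omega),
\end{align*}
and $B_1=\{x\in B_0:\dist(x,\partial B_0)>\lambda\}$. All these sets consist of
$\lambda$-cubes. The generations of the $H$-simplices and of the
$\delta$-simplices are denoted by $g$ and $g'$.

We approximate $\xi=\xi_H$ on $B_1$ by a function that coarse meshes do not see.
Let $\sigma$ be a $2^lH$-simplex, $l\ge1$, and let $v$ be affine. Integration by
parts and $|\Xi_H|\le H^2$ give
$|\int_\sigma\xi v\,dx|\le c\,2^{-l}H|\sigma|^{1/2}\|v\|_\sigma$. We fix
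$l=l(\varepsilon)$ with $c\,2^{-l}\le\varepsilon/2$, and put $L=nl$. By density,
there is $b_\sigma\in C_0^\infty(\sigma)$, orthogonal to all affine functions, with
$\|b_\sigma-\xi\|_\sigma\le\varepsilon H|\sigma|^{1/2}$. Let $b$ be the sum of the
$b_\sigma$ over all $2^lH$-simplices in $B_1$. Up to translation and scaling by $H$,
only finitely many different $b_\sigma$ are needed. Therefore
\begin{equation}\label{b}
 \|b-\xi\|_{B_1}\le\varepsilon H,\qquad |b|+H|\nabla b|\le c_\varepsilon H ,
\end{equation}
where $c_\varepsilon$ is independent of $H$ and $R$.

\begin{lemma}\label{lem:amplify}
There is an $\varepsilon$, depending only on $n$ and $\gamma$, with the following
property. For each $H$ let a mesh in $\mathbb T$ be given such that
\begin{itemize}
\item[\rm(M1)] it is $H$-striped on $B_0$ and $\delta$-striped on $G_0$;
\item[\rm(M2)] the $H$-simplices in $B$ and the $\delta$-simplices in $G$ are unions
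of elements, and all elements have generation at most $g'+1$;
\item[\rm(M3)] $a(x)\le C\,(\delta+\dist(x,B\cup G))^{-2}$, with $C$ independent of $H$.
\end{itemize}
Then the state $u_h$ for the target $b$ satisfies $\|\nabla u_h\|\ge cR$ for all
sufficiently small $H$.
\end{lemma}

\begin{proof}
In this proof the constants $c,c_i$ do not depend on $\varepsilon$. The points
outside $B\cup G$ within distance $t$ of this set have measure at most
$ct/\lambda$. Hence (M2) and (M3) give
\begin{equation}\label{small}
 \int_{\Omega\setminus(B\cup G)}a\,dx+\int_{B\setminus B_0}a\,dx
 \le\frac{cC}{\lambda\delta}+\frac{c\lambda}{\delta^2}=o(1)\,H^{-2}.
\end{equation}
By \eqref{b}, \eqref{identity} and an inverse inequality,
$E+\|u_h\|+\|h\nabla u_h\|\le cH$. In particular $P=H^{-2}p_h$ satisfies
$\|\nabla P\|_{B\cup G}\le c$.

\emph{Step 1: The energy.}
Let $v_h$ be the piecewise linear function on the uniform mesh of $H$-simplices
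that equals $\xi$ at the nodes in the open box $B$ and vanishes at all other
nodes. By (M2), $v_h\in V_h$. It vanishes outside $B$, satisfies
$|v_h|+H|\nabla v_h|\le cH$, and equals $\xi$ on $B_1$. Since
$|B\setminus B_1|=o(1)$, we have $\|b-v_h\|\le(\varepsilon+o(1))H$. By (M1) and
\eqref{small}, $\|a^{1/2}\nabla v_h\|\le c/H$. Using \eqref{primal} and an inverse
inequality, we get
\[
 |B_1|\le\|\nabla v_h\|^2
 =\langle\nabla(v_h-u_h),\nabla v_h\rangle+\langle a\nabla p_h,\nabla v_h\rangle
 \le\frac cH\,\big(\|b-v_h\|+E\big).
\]
So $E\ge c_2H$ if $\varepsilon$ is small. The identity in \eqref{identity} now yields
\begin{equation}\label{work}
 \int_B\xi'\,\partial_1P\,dx\ge c_2^2-c\varepsilon-o(1).
\end{equation}

\emph{Step 2: The flux through $B$.}
Fix $\chi\in C_0^\infty((0,1)^{n-1})$ with $\chi=1$ on $\Sigma$. Let $t(x_1)$ be
continuous, equal to $x_1-1$ on $[d,1]$, and linear on $[0,d]$ with $t(0)=0$. Then
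$q_h=I_h(t\chi)\in V_h$ satisfies $\nabla q_h=\mathbf e_1$ in $B$ and
$|\nabla q_h|\le c/d$ in $\Omega$. By \eqref{small} and $|G|\le df$,
\[
 \int_{\Omega\setminus B}a\,|\nabla q_h|^2\,dx
 \le\frac{cf}{d\,\delta^2}+o(1)\,H^{-2}=\big(c\varepsilon^2+o(1)\big)H^{-2}.
\]
Equation \eqref{primal} reads
\[
 \int_Ba\,\partial_1p_h\,dx=-\int_\Sigma u_h(d,x')\,dx'
 +\int_{\Omega\setminus B}(\nabla u_h-a\nabla p_h)\cdot\nabla q_h\,dx .
\]
By an inverse trace inequality, the first term on the right is at most
$c\delta^{-1/2}\|u_h\|=o(1)$ in modulus. The second is at most
$c(\|h\nabla u_h\|+E)(\varepsilon+o(1))/H$. Hence
\begin{equation}\label{flux}
 \Big|\int_Ba\,\partial_1p_h\,dx\Big|\le c\varepsilon+o(1).
\end{equation}
On $B_0$ we have $\beta\xi'=H^2a-\alpha$. By \eqref{small}, the layer
$B\setminus B_0$ contributes $o(1)$ to each of the integrals over $B$ in
\[
 \alpha\int_\Sigma P(d,x')\,dx'=-\alpha\int_B\partial_1P\,dx
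 =\beta\int_B\xi'\,\partial_1P\,dx-\int_Ba\,\partial_1p_h\,dx+o(1).
\]
In view of \eqref{work} and \eqref{flux}, we can fix $\varepsilon$ such that
$\int_\Sigma P(d,x')\,dx'\ge c_3$ for small $H$.

\emph{Step 3: The fibres.}
The box $B$ and the fraction $f$ do not depend on $H$, and $P$ is bounded in
$H^1(B)$. So the traces $P(d,\cdot)$ lie in a compact subset of $L^2(\Sigma)$, while
$\nu\rightharpoonup1$ in $L^2(\Sigma)$. Since $P(0,\cdot)=0$,
\[
 \int_G\nu\,\partial_1P\,dx=\int_\Sigma\nu\,P(d,x')\,dx'\ge c_3-o(1).
\]
Let $\zeta(x_1)$ be the piecewise linear cutoff that equals one on
$[\lambda,d-2\lambda]$ and vanishes outside $(0,d-\lambda)$. Let $\phi=\zeta\nu$ in
$G$, and $\phi=0$ elsewhere. As $\|\nu-\phi\|_G=o(1)$, we still have
$\langle\phi,\partial_1P\rangle\ge c_3-o(1)$. We apply Lemma~\ref{lem:stripe} on
$G_0$, where $b=0$. Here $\|\phi\|\le c(d/f)^{1/2}=cR/\varepsilon$, and
$\Lambda\le c/(f\lambda)$ gives $\Lambda(\delta+E)=o(1)$. The result is
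\[
 c_3-o(1)\le c\,R^{-2}\Big[\big(R/\varepsilon+o(1)\big)\|\nabla u_h\|+o(1)\Big],
\]
which proves the lemma.
\end{proof}

From now on $\varepsilon$, and with it $L$ and $c_\varepsilon$, are fixed constants.
Before the stripes appear, $b$ has only a small effect on each error indicator.

\begin{lemma}\label{lem:local}
Suppose that $B_0$ is a union of elements of one and the same generation between
$g-L$ and $g$. Then the state $u_h$ for the target $b$ satisfies
$\|b-u_h\|_\tau\le cH^{1+n/2}$ for all elements $\tau$.
\end{lemma}

\begin{proof}
Let $\varrho_0$ be the value of $\varrho$ on $B_0$, and let $V_0$ consist of the
functions in $V_h$ that vanish outside $B_0$. Define $y_h\in V_0$ by
\[
 \varrho_0\langle\nabla y_h,\nabla v_h\rangle+\langle y_h,v_h\rangle
 =\langle b,v_h\rangle\quad\text{for all }v_h\in V_0 .
\]
The matrix of this problem is spectrally equivalent to $H^n$ times the identity,
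and it couples only neighbouring nodes. By a Neumann series, the entry of its
inverse for two nodes at distance $t$ is at most $cH^{-n}\exp(-c_4t/H)$ in modulus,
cf.\ \cite{DMS}. The entries of the load vector are bounded by $cH^{1+n}$, and they
vanish at distance more than $cH$ from $B_1$. Hence $|y_h|\le cH$ in $B_0$, and
$|y_h|\le cH\exp(-c_5\lambda/H)$ on the elements that touch $\partial B_0$.

Define $r_h\in V_h$ by
$\langle r_h,v_h\rangle=\langle b-y_h,v_h\rangle
-\varrho_0\langle\nabla y_h,\nabla v_h\rangle$ for all $v_h\in V_h$. Only the nodal
values of $v_h$ on $\partial B_0$ contribute, and $b=0$ near $\partial B_0$. Thus
$\|r_h\|\le cH\exp(-c_5H^{-1/2})\le cH^{1+n/2}$. The pair $(y_h,\varrho_0y_h)$ solves
\eqref{primal}--\eqref{adjoint} for the target $b-r_h$. By linearity and
\eqref{identity}, $\|u_h-y_h\|\le\|r_h\|$. Since $b-y_h$ is bounded by $cH$ and vanishes
outside $B_0$, the assertion follows.
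\end{proof}

\subsection{Steering the refinement}

It remains to lead the algorithm to a mesh as in Lemma~\ref{lem:amplify}. We add
to $b$ a function that is seen by the indicators but not by the finite element
spaces, and whose cost is bounded independently of $R$.

\begin{theorem}\label{thm:adaptive}
Let $\T_0\in\mathbb T$, $\theta\in(0,1)$ and $K>0$. There is a target
$\ub\in C_0^\infty(\Omega)$ with $\|\zb\|_{H^{-1}(\Omega)}=1$ for which the adaptive
algorithm with the marking \eqref{marking} and one bisection per marked element
produces, at some step $k$, a control with $\|z_k\|_{H^{-1}(\Omega)}\ge K$.
\end{theorem}

\begin{proof}
\emph{Step 1: The target.}
Fix $\kappa>1$ with $\kappa^4\le2$ and $\kappa^3\theta^2\le1$. Put
$\vartheta=\max\{\kappa\theta^2,\kappa^2/(1+\kappa^2)\}<1$, and choose
$k_1\in\mathbb N$ with $\vartheta^{k_1}<\theta^4$. If an element $\sigma$ is caused by
a simplex that meets $B\cup G$, then (F2) gives
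\begin{equation}\label{near}
 \dist(\sigma,B\cup G)\le c\,h_\sigma .
\end{equation}
Hence there is $g_1$, independent of $H$ and $R$, which bounds the generation of all
such elements that meet $\{x_2\le\frac14\}$, and of all elements of $\T_0$. We fix a
simplex $\pi\subset\{x_2\le\frac14\}$ of generation $g_*>g_1+k_1$. It will determine
the maximum in \eqref{marking} during the last steps.

The $H$-simplices in $B$ and the $\delta$-simplices in $G$ are called \emph{leaves}.
A leaf is even or odd as its cube is. Let $\mathcal L_i$ be the set of their
$i$-th ancestors, so that $\mathcal L_0$ is the set of leaves. For $i\le L+1$, each
member of $\mathcal L_i$ consists of $2^i$ leaves. Let $\mathcal A$ be the set of
all proper ancestors of members of $\mathcal L_L$.

A \emph{bump of weight $t$} on a simplex $\sigma$ is a function in
$C_0^\infty(\sigma)$ that is orthogonal to all affine functions, has squared $L^2$
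norm $t$, and whose gradient has squared $L^2$ norm at most $ct/h_\sigma^2$. Let $w$
be the sum of the following bumps.
\begin{itemize}
\item Each even leaf gets a bump of weight $1$, and each odd leaf one of weight
$\kappa^2$. For leaves in $B_0\cup G$ it is placed on a child, and for leaves in
$B\setminus B_0$ on a descendant of generation $g'+1$.
\item For each of the $2^L$ descendants of $\pi$ of generation $g_*+L$, the two
children get the weights $\kappa/\theta^2$ and $(2/\kappa-\kappa)/\theta^2$. The
second weight is positive and smaller than the first. These bumps are placed on
simplices of generation $g_*+L+2$.
\end{itemize}
The weight of a simplex is $\wt(\tau)=\|w\|_\tau^2$. Thus
\begin{equation}\label{weights}
 2^i\le\wt(\tau)\le\kappa^2\,2^i\quad\text{for }\tau\in\mathcal L_i,\ i\le L+1,
 \qquad \wt(\pi)=\frac{2^{L+1}}{\kappa\theta^2}.
\end{equation}
We take $\ub=b+\mu w$ with $\mu=C_*H^{1+n/2}$, where $C_*$ depends only on
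$n,\gamma,\theta$ and is fixed in Step~2. Counting the leaves, and using
$|G|\le R^{-6}$ and $n\le3$, we find
\begin{equation}\label{targetcost}
 \|\nabla\ub\|^2\le c+c\,C_*^2\big(1+\lambda R^2+|G|R^{n+2}+o(1)\big)\le c\,(1+C_*^2).
\end{equation}

\emph{Step 2: Closure and marking.}
Let $0\le i\le L$. Suppose that every simplex marked so far either is a proper
ancestor of a member of $\mathcal L_i$, or overlaps $\pi$ and has generation at most
$g_*+L$. Then the following holds.
\begin{itemize}
\item[(C)] No member of $\mathcal L_i$ has been bisected, except possibly in $B$
within distance $cH$ of the plane $x_1=d$.
\end{itemize}
Indeed, all marked simplices have generation less than $g'-i$, which settles the
members in $G$. An element properly contained in a member in $B$ is caused by a
marked simplex of generation at least $g-i$ within distance $cH$. Such a simplex
must lie in $G$.

In this situation every bump is supported in a single element, by (C), (F2) and
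the choice of $g_*$. So $w$ is orthogonal to $V_h$, and the computed state $u_h$ is
the state for the target $b$. Let $M\ge1$ be the largest weight of an element.
We claim that
\begin{equation}\label{perturb}
 |\eta_\tau-\mu\,\wt(\tau)^{1/2}|\le\|b-u_h\|_\tau\le c\,H^{1+n/2}M^{1/2}
\end{equation}
for all elements $\tau$, provided that $i=L$, or that all proper ancestors of members
of $\mathcal L_i$ have been bisected. In the first case, (C) shows that $b$ is
orthogonal to $V_h$ as well. Then $u_h=0$, and
$\|b\|_\tau^2\le cH^{2+n}\wt(\tau)$ by \eqref{b}. In the second case, the elements in
$B_0$ are the members of $\mathcal L_i$ in $B_0$, and Lemma~\ref{lem:local} applies.
If $C_*$ is large enough, \eqref{perturb} and \eqref{marking} give the rule
\begin{equation}\label{rule}
 \wt(\tau)\ge\kappa\theta^2M\ \Rightarrow\ \tau\text{ is marked},\qquad
 \wt(\tau)\le\kappa^{-1}\theta^2M\ \Rightarrow\ \tau\text{ is not marked}.
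\end{equation}

\emph{Step 3: The steps until $\pi$ is bisected.}
We show by induction that, as long as $\pi$ is contained in an element, only members
of $\mathcal A$ and simplices containing $\pi$ are marked. If this is true before
step $k$, then Step~2 applies with $i=L$. An element that is not in $\mathcal A$ and
does not contain $\pi$ has weight at most
$\kappa^22^L\le\kappa^{-1}\theta^2\wt(\pi)$. Since $M\ge\wt(\pi)$, it is not marked.

Let $M_k'$ be the largest weight in $\T_k\cap\mathcal A$, with $M_k'=0$ if this set is
empty. Then $M=\max\{\wt(\pi),M_k'\}$. Each step marks some element, and
$\mathcal A$ is finite. So there is a first step $k_0$ at which an element outside
$\mathcal A$ is marked. This element contains $\pi$, has generation at most $g_1$, and
has weight $\wt(\pi)$. By \eqref{rule},
\[
 M_{k_0}'<\kappa\theta^{-2}\wt(\pi)=2^{L+1}\theta^{-4}.
\]
A member of $\mathcal A$ with a weight below this bound lies in one of the
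$\lambda$-cubes of $B\cup G$, since otherwise it contains at least
$(\lambda/H)^n$ leaves. Its two children contain equally many leaves, so each has at
most the fraction $\kappa^2/(1+\kappa^2)$ of its weight. All members of $\mathcal A$
have weight at least $2^{L+1}=\kappa\theta^2\wt(\pi)$. Hence every element in
$\mathcal A$ of weight at least $\kappa\theta^2M_k'$ is marked. It follows that
$M_{k+1}'\le\vartheta M_k'$ for $k\ge k_0$, as long as $\pi$ is contained in an element.

By (F2), the element of $\T_{k_0+j}$ that overlaps $\pi$ has generation at most
$g_1+j<g_*$ for $j\le k_1$. Thus $M'_{k_0+k_1}<2^{L+1}$, which means that all members of
$\mathcal A$ have been bisected. From then on only the element containing $\pi$ is
marked, until $\pi$ itself has been bisected into two elements.

\emph{Step 4: The next $L$ steps.}
For $i=L,L-1,\dots,0$ in turn, the algorithm reaches a mesh with these properties:
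the hypothesis of Step~2 holds for $i$, all proper ancestors of members of
$\mathcal L_i$ have been bisected, and $\pi$ consists of $2^{L+1-i}$ elements of equal
generation. For $i=L$ this is Step~3.

Suppose it is true for some $i\ge1$. The elements in $\pi$ have weight
$2^i/(\kappa\theta^2)\ge\kappa^22^i$, so this is the value of $M$. By \eqref{rule}, all
elements of weight at least $2^i$ are marked. These are the elements in $\pi$ and
those in $\mathcal L_i$. All others have weight at most
$\kappa^22^{i-1}\le\kappa^{-2}2^i$ and are not marked. By (F2), the elements in $\pi$ are
bisected exactly once. This proves the claim for $i-1$.

\emph{Step 5: The last step.}
For $i=0$ we have $M=\kappa/\theta^2$. By \eqref{rule}, the elements of weight
$\kappa^2$ are marked, and those of weight at most $1$ are not. By (C), all leaves are
elements, except in $B$ within distance $cH$ of the plane $x_1=d$. The next mesh does
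not depend on the order of the bisections. We first bisect the leaves of every odd
cube whose leaves all are elements, which by (F1) needs no closure. The mesh is
then striped on $B_0$ and on $G$. The remaining marked elements lie in $\pi$ or within
distance $cH$ of the plane $x_1=d$. Since $H/\lambda\to0$, their bisection does not affect
$B_0$ or $G_0$, by (F2).

The resulting mesh $\T_k$ therefore satisfies (M1). It satisfies (M2) because no
marked simplex had generation above $g'$. Each of its elements has generation at
most $g_*+L+2$ or satisfies \eqref{near}, which gives (M3). Every bump is still
supported in a single element, so $u_k$ is the state for the target $b$.
Lemma~\ref{lem:amplify} and \eqref{targetcost} yield
\[
 \|\nabla u_k\|\ge c\,(1+C_*)^{-1}R\,\|\nabla\ub\| .
\]
We choose first $R$ large and then $H$ small. Finally we normalize $\ub$, which does
not change the marking.
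\end{proof}

\section{Stable regularizations}\label{sec:stable}

Theorems~\ref{thm:sharp}--\ref{thm:adaptive} hold for every $\gamma>0$, so a smaller
scaling factor does not help. The picture changes if the regularization acts
locally on the state, as in \cite[Section 3.2]{LLSY25}. Let $y_h\in V_h$ solve
\begin{equation}\label{localform}
 \langle\varrho\nabla y_h,\nabla v_h\rangle+\langle y_h,v_h\rangle
 =\langle\ub,v_h\rangle\quad\text{for all }v_h\in V_h .
\end{equation}
For constant $\varrho>0$ this is equivalent to \eqref{primal}--\eqref{adjoint}. We use
the result of Diening, Storn and Tscherpel \cite{DST21}, \cite[Theorem 1.3]{DST} that the
$L^2$ projection $Q_h$ onto $V_h$ satisfies $\|\nabla Q_hv\|\le c\|\nabla v\|$ for all
$v\in H^1_0(\Omega)$ and all $\T\in\mathbb T$. The following is a simple consequence.

\begin{theorem}\label{thm:stable}
There are $c,\gamma_0>0$, depending only on $n$, with the following property. Let
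$\varrho\ge0$ be constant, or let $\varrho=\gamma h^2$ with $0<\gamma\le\gamma_0$. Then the
solution of \eqref{localform} satisfies $\|\nabla y_h\|\le c\|\nabla\ub\|$ for all
$\T\in\mathbb T$ and all $\ub\in H^1_0(\Omega)$.
\end{theorem}

\begin{proof}
For constant $\varrho$, expansion in the eigenfunctions of the discrete Laplacian gives
$\|\nabla y_h\|\le\|\nabla Q_h\ub\|$. Now let $\varrho=\gamma h^2$. For each nodal basis
function $\varphi_i$, choose an element $\tau_i$ in its support and
$\psi_i\in H^1_0(\tau_i)$ with $\langle\psi_i,\varphi_j\rangle=\delta_{ij}$ and
$\|\nabla\psi_i\|\le ch_{\tau_i}^{-1-n/2}$. The function
\[
 \psi=\sum_i\langle h^2\nabla y_h,\nabla\varphi_i\rangle\,\psi_i
\]
satisfies $\langle\psi,v_h\rangle=\langle h^2\nabla y_h,\nabla v_h\rangle$ for all
$v_h\in V_h$. Its coefficients are bounded by
$ch_{\tau_i}^{1+n/2}\|\nabla y_h\|_{\operatorname{supp}\varphi_i}$, so
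$\|\nabla\psi\|\le c\|\nabla y_h\|$. Equation \eqref{localform} says that
$y_h=Q_h(\ub-\gamma\psi)$. Hence
$\|\nabla y_h\|\le c\|\nabla\ub\|+c\gamma\|\nabla y_h\|$ with $c$ independent of $\gamma$, and
we take $\gamma_0=1/(2c)$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

On bisection meshes of the square and the cube, the variable energy regularization of
\cite{LLSY} bounds the $L^2$ distance to the target, but it bounds the energy cost of
the control only up to the sharp factor $h_{\max}/h_{\min}$. Restricting attention to
the meshes of the adaptive algorithm does not restore a uniform bound. A large
computed cost therefore does not show that the target is expensive to reach, which
matters when the cost is used as a stopping criterion. The forms
\eqref{primal}--\eqref{adjoint} and \eqref{localform} agree for constant $\varrho$, but
for $\varrho=\gamma h^2$ with small $\gamma$ only the second is stable.

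Several questions remain open. The target in Theorem~\ref{thm:adaptive} depends on
$K$, and we do not know whether the adaptive controls can be unbounded for a single
target in $H^1_0(\Omega)$. For $n=2$, Theorem~\ref{thm:states} does not cover
$0<s\le\frac12$. It would also be useful to know how much of the growth is removed when
the control is recovered on a coarser mesh, and whether Theorem~\ref{thm:stable} holds
for $\gamma=1$.

\end{document}
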